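\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\A{\mathcal{A}}
\def\AR{\mathcal{A}_R}
\def\C{\mathcal{C}}
\def\E{\mathcal{E}}
\def\J{\mathcal{J}}
\def\LL{\mathcal{L}}
\def\PP{\mathcal{P}}

\title[Sharp corrections to the $H^\infty$ level]{Sharp corrections to the $H^\infty$ level of the sabra shell model at a simple critical frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Near a steady state of the sabra shell model, Biswas and Dharmatti attenuate small disturbances at any level above the optimal level $\gamma_0$ of the linearized system, up to a cubic remainder. We study how far this can be improved. Let $\Gamma(\kappa)$ be the optimal level of the nonlinear system, started at the steady state, for disturbances of $L^2$ norm at most $\kappa$. The control may know the disturbance in advance. If the linearization is stabilizable, then $\gamma_0\le\Gamma(\kappa)\le\gamma_0+C\kappa$ for small $\kappa$.

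Suppose also that the Riccati equation has a nonnegative solution at $\gamma_0$, and that the imaginary spectrum of its worst case closed loop is a simple eigenvalue $0$ or a simple pair $\pm i\omega$. If the eigenvalue is $0$ and a cubic coefficient does not vanish, then $\Gamma(\kappa)=\gamma_0+\Lambda\kappa^{4/3}+O(\kappa^2)$ with an explicit $\Lambda>0$. A fixed linear feedback with one scalar memory variable attains this expansion, and the worst disturbances converge after rescaling to the profile of the KdV soliton. In the remaining cases, $\Gamma(\kappa)=\gamma_0+(\Lambda'+o(1))\kappa^4$ with an explicit $\Lambda'\ge0$. The exponents $1$, $4/3$ and $4$ all occur for one unstable steady state and one actuator. The general theorems also hold for the two dimensional Navier--Stokes equations.
\end{abstract}

\maketitle

\section{Introduction}

A turbulent flow passes energy between eddies of comparable size, and shell models are built to isolate this mechanism. All Fourier modes in one spherical shell are replaced by a single complex amplitude, which interacts only with nearby shells. The sabra model was proposed in \cite{L}. Its well-posedness and long time dynamics were analysed in \cite{CLT}, and the stability of its single shell steady states in \cite{CLT2}. Biswas and Dharmatti \cite{BD} took up its feedback and $H^\infty$ stabilization. Our subject is the limit of their nonlinear $H^\infty$ estimate.

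\subsection{The shell model and its attenuation level}
The sabra model reads
\begin{equation}\label{sabra}
u_n'=i\big(ak_{n+1}u_{n+2}u_{n+1}^*+bk_nu_{n+1}u_{n-1}^*-ck_{n-1}u_{n-1}u_{n-2}\big)-\nu k_n^2u_n+f_n
\end{equation}
for $n\ge1$. Here $u_{-1}=u_0=0$, $k_n=k_0\lambda^n$ with $k_0>0$ and $\lambda>1$, $\nu>0$, and the real coefficients satisfy $a+b+c=0$. We abbreviate it to $u'+\nu Au+B(u)=f$. With a control $U$ and a disturbance $w$, the deviation $v$ from a steady state $u_e$ satisfies
\begin{equation}\label{NL}
v'+\A v+B(v)=B_1U+B_2w,\qquad v(0)=0,
\end{equation}
where $\A=\nu A+B'(u_e)$ and $B_1,B_2$ are bounded. Write $\|\cdot\|_2$ for the $L^2$ norm in time on $(0,\infty)$, and set
\[
\J=\|v\|_2^2+\|U\|_2^2,\qquad \PP(w)=\inf_{U\in L^2}\J,\qquad
\Gamma(\kappa)=\sup_{0<\|w\|_2\le\kappa}\frac{\PP(w)}{\|w\|_2^2}.
\]
Let $\PP_0(w)$ be the same infimum for the linearized system, in which $B(v)$ is dropped. Then $\gamma_0=\sup_{w\ne0}\PP_0(w)/\|w\|_2^2$ is the critical level of the max-min problem in \cite{BD}. The control in $\PP(w)$ is chosen with full knowledge of $w$. A lower bound for $\Gamma$ therefore applies to every controller, whether nonlinear, dynamic or anticipating.

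The linear theory is developed in \cite{DGKF}, and for infinite dimensional systems in \cite{vK}, \cite{LT}. For smooth finite dimensional systems, van der Schaft \cite{vdS} showed that every level $\gamma>\gamma_0$ can be achieved locally. Local results for the Navier--Stokes equations are in \cite{BS}, \cite{DRT}. For the sabra model, the last theorem of \cite{BD} states that a Riccati feedback gives
\[
\J\le\gamma\|w\|_2^2+C\kappa^3
\]
for $\gamma>\gamma_0$ and small disturbances of size $O(\kappa)$. Power series methods for nonlinear $H^\infty$ optimization appear in \cite{FT}, and numerical bounds for the gain of a given system on a ball of inputs in \cite{Su}. We know of no earlier work that determines the rate at which $\Gamma(\kappa)$ tends to $\gamma_0$ for a fluid model, or that finds the two laws below for any nonlinear system.

We first show that $\gamma_0\le\Gamma(\kappa)\le\gamma_0+C\kappa$ for small $\kappa$ whenever the linearization is stabilizable (Theorem \ref{general}). Our main results need Assumption \ref{simple}. It says that the Riccati equation is solvable at the critical level, and that the critical frequency $\omega\ge0$ is unique and simple. Three numbers $D>0$, $\mu\ge0$ and $\ell$, found by solving linear equations, then decide the answer. If $\omega=0$ and $\mu>0$, Theorem \ref{main} gives
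\begin{equation}\label{law1}
\Gamma(\kappa)=\gamma_0+\tfrac3{20}(9D\mu^4)^{1/3}\kappa^{4/3}+O(\kappa^2).
\end{equation}
The worst disturbance is asymptotically a $\operatorname{sech}^2$ pulse, with height of order $\kappa^{4/3}$ and duration of order $\kappa^{-2/3}$. One linear feedback with a scalar memory attains \eqref{law1}. The Riccati feedback taken at $\gamma_0$ has a strictly worse constant whenever the actuator acts on the critical mode (Proposition \ref{central}). If $\omega>0$, or if $\omega=0$ and $\mu=0$, Theorem \ref{quartic} gives
\begin{equation}\label{law2}
\Gamma(\kappa)=\gamma_0+\big(\tfrac1{12}D\max(\ell,0)^2+o(1)\big)\kappa^4,
\end{equation}
and $\Gamma(\kappa)=\gamma_0$ for small $\kappa$ when $\ell<0$.

Theorem \ref{example} realizes the exponents $1$, $4/3$ and $4$ in the standard sabra model, forced on its first shell and controlled through its unstable eigenvector. Only the direction of the disturbance changes. The exponent $1$ shows that, at $\gamma=\gamma_0$, no controller can improve the order of the cubic remainder in general. In that regime we obtain the order but not the constant.

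The scalings behind \eqref{law1} and \eqref{law2} are the long wave and modulation scalings of solitary wave theory. See \cite{EGW} for a variational problem with small prescribed $L^2$ norm that reduces to the KdV soliton. The work here is to make such a reduction for a game, with a causal feedback on one side and arbitrary controls on the other.

Section 2 contains the functional setting and a lower bound for the cost. Section 3 treats the linearized system at its critical level, Section 4 the nonlinear system, and Section 5 the examples.

\section{Functional setting}

We regard $H=\ell^2(\mathbb C)$ as a \emph{real} Hilbert space, with $(u,v)=\operatorname{Re}\sum u_nv_n^*$ and norm $|\cdot|$. Spectra and Fourier transforms refer to its complexification. Let $(Au)_n=k_n^2u_n$, let $V=D(A^{1/2})$ have the norm $\|u\|=|A^{1/2}u|$, and let $\langle\cdot,\cdot\rangle$ be the pairing of $V'$ with $V$. Let $N$ be the symmetric real bilinear map with $N(u,u)=B(u)$, so that $B'(x)z=2N(x,z)$. Fix a steady state $u_e\in D(A)$ and $B_1,B_2\in\LL(H)$.

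\begin{thm}[Properties of the nonlinearity]\label{B}
For $u,z\in V$ and $r\in D(A)$:
\begin{enumerate}
\item $\langle B(u),u\rangle=0$;
\item $\|N(u,z)\|_{V'}\le C(|u|\,\|u\|\,|z|\,\|z\|)^{1/2}$;
\item $|\langle N(u,z),r\rangle|\le C\|u\|\,|z|\,|Ar|$;
\item $B'(u_e)\in\LL(V,H)\cap\LL(H,V')$.
\end{enumerate}
\end{thm}
\begin{proof}
Proposition 1 of \cite{CLT} gives (1), $|N(u,z)|\le C\|u\||z|$ and $\|N(u,z)\|_{V'}\le C|u||z|$. These imply (2)--(4).
\end{proof}

\begin{remark}
Sections 2--4 use only Theorem \ref{B} and the fact that $A$ is positive and self-adjoint with compact inverse. By the Ladyzhenskaya and Sobolev inequalities \cite{T}, these properties hold for the two dimensional Navier--Stokes equations, on the torus with zero mean or in a smooth bounded domain with no-slip conditions. All results of these sections therefore hold there too.
\end{remark}

Polarizing (1) gives $\langle B'(u)z,u\rangle=-\langle B(u),z\rangle$. Together with (3), this shows that $N(x,r)$ and $B'(x)^*r$ are bounded bilinear maps of $D(A)\times D(A)$ into $H$. By (4), $D(\A)=D(\A^*)=D(A)$, and $-\A$ has compact resolvent and generates an analytic semigroup. For forces in $L^2(0,T;V')$ there is a unique weak solution in $C([0,T];H)\cap L^2(0,T;V)$; see \cite[Theorems 2 and 3]{CLT} and \cite{T}.

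\begin{assum}\label{stab}
Throughout, there is $K_0\in\LL(H)$ such that $-\A+B_1K_0$ generates an exponentially stable semigroup.
\end{assum}

Put $X=C_b([0,\infty);H)\cap L^2(0,\infty;V)$, $Y=L^2(0,\infty;V')$ and $\|v\|_\infty=\sup_t|v(t)|$. If $v(0)=0$ and either $v'+\A v=g$ or $v'+\A v+B(v)=g$, the energy inequality and Theorem \ref{B} give
\begin{equation}\label{energy}
\|v\|_X\le C(\|v\|_2+\|g\|_Y),\qquad \|B(v)\|_Y\le C\|v\|_\infty\|v\|_X .
\end{equation}
The same holds on $(0,T)$, uniformly in $T$. If $\|v\|_2+\|g\|_Y<\infty$, then $|v|^2$ and its derivative are integrable, so $v(t)\to0$. We also use Datko's theorem \cite{Da}: a $C_0$-semigroup on a Hilbert space is exponentially stable if all its orbits are square integrable.

\begin{lem}\label{small}
Consider a bounded linear feedback, possibly with a finite dimensional memory $m$, that stabilizes the linearized system exponentially. Let all initial data be zero.
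\begin{enumerate}
\item In the linear closed loop, a force $g\in Y$ produces
\[
\|v\|_X+\|m\|_2+\|m\|_\infty+\|U\|_2\le C\|g\|_Y .
\]
\item In \eqref{NL}, for small $\|w\|_2$, the solution is global and the same quantity is at most $C\|w\|_2$. This remains true if bounded quadratic functions of $v\in H$ are added to $U$ and to $m'$.
\end{enumerate}
\end{lem}
\begin{proof}
For (1), subtract from $v$ the solution $y\in X$ of $y'+\nu Ay=g$, $y(0)=0$. By Theorem \ref{B}(4), the remaining force is square integrable in the state space. Exponential stability and \eqref{energy} give the bound. For (2), let $n(T)$ be the quantity above on $(0,T)$. It is continuous, $n(0)=0$, and the linear estimate gives $n(T)\le C(\|w\|_2+n(T)^2)$. Hence $n(T)\le2C\|w\|_2$ for small $w$, and the local solution continues for all time.
\end{proof}

For $\gamma>0$ write $G=B_1B_1^*-\gamma^{-1}B_2B_2^*$. The next lemma turns an approximate solution of the optimality system into a lower bound valid for all controls.

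\begin{lem}\label{action}
Let $x,r\in H^1(0,\infty;D(A))$ with $x(0)=0$. Put $w=\gamma^{-1}B_2^*r$ and
\begin{gather*}
\E_1=x'+\A x+B(x)+Gr,\qquad \E_2=-r'+\A^*r+B'(x)^*r-x,\\
I=\int_0^\infty\big(|x|^2+(Gr,r)-2(\E_1,r)\big)\,dt .
\end{gather*}
There are $\delta_0,C>0$ such that, if $\sup_t(|Ax|+|Ar|)\le\delta_0$, then
\[
\PP(w)\ge\gamma\|w\|_2^2+I-C(\|\E_1\|_2^2+\|\E_2\|_2^2).
\]
If $B(x)$ and $B'(x)^*r$ are omitted from $\E_1$ and $\E_2$, then $\PP_0(w)\ge\gamma\|w\|_2^2+I-\|\E_2\|_2^2$, with no smallness condition.
\end{lem}
\begin{proof}
Let $(v,U)$ solve \eqref{NL} with $\J<\infty$. Then $z=v-x$ and $\tilde U=U+B_1^*r$ satisfy
\[
z'+\A z+B'(x)z+B(z)=B_1\tilde U-\E_1,\qquad z(0)=0 .
\]
Pair this equation with $r$, integrate by parts, and insert the result in $\J=\|x+z\|_2^2+\|\tilde U-B_1^*r\|_2^2$. This gives
\[
\J=\gamma\|w\|_2^2+I+\|z\|_2^2+\|\tilde U\|_2^2-2\int_0^\infty\big((\E_2,z)+\langle B(z),r\rangle\big)dt .
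\]
In the linear case the last term is absent, and we complete the square in $z$. In the nonlinear case, $|\langle B'(x)z,z\rangle|=|\langle B(z),x\rangle|\le C\delta_0\|z\||z|$. The energy inequality for $z$ then yields
\[
\int_0^\infty|\langle B(z),r\rangle|\,dt\le C\delta_0\|z\|_X^2\le C\delta_0\big(\|z\|_2^2+\|\tilde U\|_2^2+\|\E_1\|_2^2\big).
\]
For small $\delta_0$ the claim follows from Young's inequality.
\end{proof}

\section{$H^\infty$ stabilization of the linearized system}

\subsection{The Riccati equation}
A \emph{Riccati operator at level $\gamma$} is an operator $R=R^*\ge0$ in $\LL(H)$ such that
\begin{equation}\label{ric}
(\A x,Rz)+(Rx,\A z)+(GRx,Rz)=(x,z),\qquad x,z\in D(A).
\end{equation}
The following known result is needed only for Theorem \ref{general}. It allows $B_2$ to be a bounded operator from any Hilbert space into $H$.

\begin{thm}[{\cite[Chapter 6]{LT}; see also \cite{vK}}]\label{LT}
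For $\gamma>\gamma_0$ there is a Riccati operator $R$ at level $\gamma$ such that $\sup_w\inf_U(\J-\gamma\|w\|_2^2)=(Rv^0,v^0)$ for the linearized system with $v(0)=v^0$.
\end{thm}

By \eqref{ric}, any Riccati operator maps $D(A)$ boundedly into $D(\A^*)=D(A)$. It also belongs to $\LL(H,V)$. Indeed, for large $\theta$,
\[
R=\int_0^\infty e^{-t(\A^*+\theta)}(\mathrm{Id}-RGR+2\theta R)e^{-t(\A+\theta)}dt ,
\]
and the norm of the first factor from $H$ to $V$ is at most $Ct^{-1/2}e^{-t}$. We set
\[
\AR=\A+GR,\qquad \C(v)=-2\langle B(v),Rv\rangle .
\]
For $x\in D(A)$ we have $\frac12\nabla\C(x)=-RB(x)-B'(x)^*Rx\in H$.

Suppose that $v'+\A v=B_1U+B_2w+g$, and put
\[
p=U+B_1^*Rv,\qquad q=\gamma^{1/2}w-\gamma^{-1/2}B_2^*Rv .
\]
Substitution and the usual completion of squares give
\begin{gather}
v'+\AR v=F:=B_1p+\gamma^{-1/2}B_2q+g,\label{pq}\\
\frac{d}{dt}(Rv,v)+|v|^2+|U|^2-\gamma|w|^2=|p|^2-|q|^2+2\langle g,Rv\rangle .\label{id}
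\end{gather}
Take $p=0$ and $g=0$. By Datko's theorem, $U=-B_1^*Rv$ is stabilizing, and \eqref{id} shows that $\gamma\ge\gamma_0$. For a solution of \eqref{NL} with finite cost we have $g=-B(v)$, and so
\begin{equation}\label{E}
E:=\J-\gamma\|w\|_2^2=\|p\|_2^2-\|q\|_2^2+\int_0^\infty\C(v)\,dt .
\end{equation}

We shall apply Lemma \ref{action} with $r=Rx+\chi$. In these variables
\begin{equation}\label{res}
\begin{aligned}
\E_1&=x'+\AR x+G\chi+B(x),\\
\E_2&=-\chi'+\AR^*\chi-\tfrac12\nabla\C(x)+B'(x)^*\chi-R\E_1,\\
I&=\int_0^\infty\big(\C(x)+(G\chi,\chi)-2(\E_1,\chi)\big)dt .
\end{aligned}
\end{equation}
The second line uses $\A^*Rx=x-R\AR x$. The third follows from \eqref{id} applied to $x$, with $U=-B_1^*r$ and $g=\E_1-B(x)$.

\subsection{The critical level}

\begin{assum}\label{simple}
For some $\gamma>0$ and $\omega\ge0$ there is a Riccati operator $R$ at level $\gamma$ such that the spectrum of $\AR$ on the imaginary axis is $\{i\omega,-i\omega\}$ and is algebraically simple.
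\end{assum}

This assumption is in force for the rest of the section. Proposition \ref{D} will show that it forces $\gamma=\gamma_0$. Let $\Pi$ be the corresponding real spectral projection. The space $H_c=\Pi H$ has dimension one if $\omega=0$ and two otherwise. The ranges of $\Pi$ and $\Pi^*$ lie in $D(A)$, so $\Pi$ extends to $V'$.

An \emph{orbit} is a function $x(t)=e^{-t\AR}x(0)$ with values in $H_c$, and a bar denotes the time average along orbits. If $\omega=0$, orbits are constant. Along an orbit, $\frac d{dt}(Rx,x)=-|x|^2-(GRx,Rx)$. Averaging gives $\overline{|B_2^*Rx|^2}\ge\gamma\overline{|x|^2}$. Therefore
\[
|x|_c^2=\overline{|\gamma^{-1}B_2^*Rx|^2}
\]
defines a Euclidean norm on $H_c$, for which $\AR$ is skew. We use this norm for $H_c$-valued functions. Define $\Psi:H_c\to D(A)$ by $(\Psi h,v)=(h,\Pi v)_c$. Fix an orbit $e(t)$ with $|e|_c=1$, and set
\[
\psi(t)=\Psi e(t),\qquad D=-\overline{(G\psi,\psi)} .
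\]
Then $\psi'=\AR^*\psi$ and $(e,\psi)=1$.

By rotation invariance, $\overline{(G\Psi x,\Psi y)}=-D(x,y)_c$ for all orbits $x,y$. Thus $G\psi+De$ is orthogonal on average to every $\Psi y$. The Fredholm alternative gives a $D(A)$-valued function $e_1(t)$ of frequency $\omega$ with
\begin{equation}\label{e1}
e_1'+\AR e_1=-G\psi-De .
\end{equation}

We need two elementary facts about averages. First, let $P$ be a homogeneous polynomial on $H_c$, of degree at least two, with $\overline P=0$. Then $P(x)=S'(x)\AR x$ for a homogeneous polynomial $S$ of the same degree. For $\omega=0$ take $S=0$, and for $\omega>0$ integrate in the angle. Consequently
\begin{equation}\label{av}
\int_0^\infty P(x)\,dt=\int_0^\infty S'(x)(x'+\AR x)\,dt
\end{equation}
for $x\in H^1(0,\infty;H_c)$ with $x(0)=0$. Second, for a trigonometric polynomial $P(t)$ and $f\in C_c^\infty(\mathbb R)$, integration by parts gives
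\begin{equation}\label{av2}
\int f(\delta t)\big(P(t)-\overline P\big)dt=O(\delta^j)\quad\text{for every }j,\text{ as }\delta\to0 .
\end{equation}

\begin{prop}\label{D}
Under Assumption \ref{simple}, $\gamma=\gamma_0$ and $D>0$.
\end{prop}
\begin{proof}
Let $\alpha(t)=\alpha_0(\delta t)$ with $0\ne\alpha_0\in C_c^\infty(0,\infty)$, and let $\beta=\tau\alpha'$ with $\tau\in\mathbb R$. Apply the linear form of Lemma \ref{action} and \eqref{res} to $x=\alpha e+\beta e_1$ and $\chi=\beta\psi$. By \eqref{e1},
\[
\E_1=(1-D\tau)\alpha'e+\beta'e_1,\qquad \E_2=-\beta'\psi-R\E_1 .
\]
Since $\gamma\ge\gamma_0$, we obtain as $\delta\to0$
\[
0\ge\PP_0(w)-\gamma\|w\|_2^2\ge\big(D\tau^2-2\tau-C(1-D\tau)^2+o(1)\big)\|\alpha'\|_2^2,
\]
with $C$ independent of $\tau$. Now $\|w\|_2/\|\alpha\|_2\to1$ and $\|\alpha'\|_2/\|\alpha\|_2\to0$, so $\gamma_0\ge\gamma$. Large negative $\tau$ excludes $D=0$. The choice $\tau=1/D$ then gives $D>0$.
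\end{proof}

\begin{lem}\label{split}
Under Assumption \ref{simple}, if $v\in X$, $v(0)=0$ and $v'+\AR v=F\in Y$, then
\[
\|v-\Pi v\|_X\le C\|F\|_Y,\qquad \|\Pi v\|_\infty^2\le C\|v\|_2\|F\|_Y .
\]
\end{lem}
\begin{proof}
For real $\xi$, the operator $(i\xi+\nu A)^{-1}$ is uniformly bounded from $V'$ to $V$, and has norm $O(|\xi|^{-1/2})$ from $H$ to $V$. Since $\AR-\nu A\in\LL(V,H)$, a Neumann series bounds $(i\xi+\AR)^{-1}$ in $\LL(V',V)$ for large $|\xi|$. The factor $\mathrm{Id}-\Pi$ removes its only real poles. So $(i\xi+\AR)^{-1}(\mathrm{Id}-\Pi)$ is uniformly bounded in $\LL(V',V)$. Extend $v$ by zero, and apply Plancherel's theorem and then \eqref{energy}. This proves the first bound. The second follows from $\frac d{dt}|\Pi v|_c^2=2(\Pi v,\Pi F)_c$.
\end{proof}

\subsection{A feedback with memory}
For $0<\varepsilon\le1$ consider, with $m(t)\in H_c$,
\begin{equation}\label{filter}
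m'+\AR m=h:=\varepsilon(\Pi v-m),\qquad p=-D^{-1}B_1^*\Psi h .
\end{equation}
In terms of the control, $U=-B_1^*(Rv+D^{-1}\Psi h)$. Put $q_h=\gamma^{-1/2}D^{-1}B_2^*\Psi h$.

\begin{lem}\label{mem}
Under Assumption \ref{simple} there are $\varepsilon_0\in(0,1]$ and $C_1\ge0$ such that the following holds for $\varepsilon\le\varepsilon_0$. The feedback \eqref{filter} stabilizes the linearized system exponentially. Moreover, every square integrable solution of \eqref{pq} and \eqref{filter} with $v(0)=0$ and $m(0)=0$ satisfies
\begin{equation}\label{gain}
\|p\|_2^2-\|q\|_2^2\le-(1-C_1\varepsilon)s^2+Cs\|g\|_Y,\qquad \|p\|_2+\|q\|_2\le Cs,
\end{equation}
where $s^2=D^{-1}\|h\|_2^2+\|q-q_h\|_2^2$. If $\omega=0$, one can take $\varepsilon_0=1$ and $C_1=0$.
\end{lem}
\begin{proof}
We have $h'+\AR h=\varepsilon(\Pi F-h)$. Pairing with $2h/(\varepsilon D)$ gives
\[
\frac{d}{dt}\frac{|h|_c^2}{\varepsilon D}+|p|^2-|q|^2
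=-|q-q_h|^2+|q_h|^2-|p|^2-\frac2D|h|_c^2+\frac2D\langle g,\Psi h\rangle .
\]
The form $|q_h|^2-|p|^2=-D^{-2}(G\Psi h,\Psi h)$ has average $D^{-1}|h|_c^2$. It therefore equals $D^{-1}|h|_c^2+S'(h)\AR h$ for a quadratic form $S$, which is zero if $\omega=0$. Let $W(h)=|h|_c^2/(\varepsilon D)+S(h)$. Since $|h'+\AR h|_c\le C\varepsilon(|h|_c+|q-q_h|+\|g\|_{V'})$, we get
\[
\frac{dW}{dt}+|p|^2-|q|^2\le-(1-C_1\varepsilon)\big(D^{-1}|h|_c^2+|q-q_h|^2\big)+C|h|_c\|g\|_{V'} .
\]
Choose $\varepsilon_0$ so that $W\ge0$ and $C_1\varepsilon_0\le\frac12$. Integration gives the first bound in \eqref{gain}, and the second follows from the definitions. For $w=g=0$ and arbitrary initial data, adding \eqref{id} shows that $v$ and $h$, hence also $m$, are square integrable. Datko's theorem gives stability.
\end{proof}

\section{$H^\infty$ stabilization of the nonlinear system}

\subsection{A bound for every stabilizable steady state}
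Assumption \ref{simple} is not used in this subsection. We treat the nonlinearity as a second, rescaled disturbance. This device comes from robust control; see \cite{P}.

\begin{thm}\label{general}
Under Assumption \ref{stab}, $\gamma_0\le\Gamma(\kappa)\le\gamma_0+C\kappa$ for small $\kappa$. The upper bound is achieved by a stabilizing feedback $U=K_\kappa v$ with $K_\kappa\in\LL(H)$.
\end{thm}
\begin{proof}
By Lemma \ref{small}(1), the feedback $K_0$ answers a force $g\in Y$ in the linearized system at a cost at most $C_0\|g\|_Y^2$.

Fix $w$, and let $(v,U)$ solve \eqref{NL} for the disturbance $\delta w$ with $\J=O(\delta^2)$. By \eqref{energy}, $\|B(v)\|_Y=O(\delta^2)$. Adding the answer to the force $B(v)$ produces a solution of the linearized system. Hence $\delta\PP_0(w)^{1/2}\le\J^{1/2}+O(\delta^2)$. Letting $\delta\to0$ gives $\Gamma(\kappa)\ge\gamma_0$.

Let $P_n$ be the increasing finite rank spectral projections of $A$. Consider the linearized system with the disturbance operator $(w,\zeta)\mapsto B_2w+\kappa^{1/2}A^{1/2}P_n\zeta$. By superposition and the Cauchy--Schwarz inequality, from the initial state $v^0$ one can achieve
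\[
\J^{1/2}\le C|v^0|+(\gamma_0+C_0\kappa)^{1/2}\|(w,\zeta)\|_2 .
\]
Theorem \ref{LT} thus applies at the level $\gamma=\gamma_0+2C_0\kappa$. Its operators $R_n$ are values of games, so they are nondecreasing and bounded in $n$. Hence $-B_1^*R_n$ converges strongly to some $K_\kappa$. Apply \eqref{id} for this system with $p=0$ and $\zeta=\kappa^{-1/2}A^{-1/2}g$, and let $n\to\infty$ on a finite interval. Solutions of $v'+\A v=B_1K_\kappa v+B_2w+g$ then satisfy
\[
\J_T:=\int_0^T(|v|^2+|K_\kappa v|^2)dt\le C_\kappa|v(0)|^2+\gamma\int_0^T\big(|w|^2+\kappa^{-1}\|g\|_{V'}^2\big)dt .
\]
In particular $K_\kappa$ is stabilizing.

For \eqref{NL}, take $g=-B(v)$ and use \eqref{energy}:
\[
\J_T\le\gamma\|w\|_2^2+C\kappa^{-1}(\J_T+\|w\|_2^2)^2,
\]
with $C$ independent of $\kappa$. Let $0<\|w\|_2\le\kappa$. As long as $\J_T\le(\gamma_0+1)\|w\|_2^2$, this gives $\J_T\le(\gamma_0+C\kappa)\|w\|_2^2$. For small $\kappa$, continuity in $T$ extends the latter bound to all $T$.
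\end{proof}

\subsection{The exponent $4/3$}
For the rest of this section Assumption \ref{simple} holds, so $\gamma=\gamma_0$. For $x\in H_c$ and $z\in V$, Theorem \ref{B}(2) and $R\in\LL(H,V)$ give
\begin{equation}\label{taylor}
\begin{aligned}
\|B(x+z)-B(x)\|_{V'}&\le C(|x|+|z|)\|z\|,\\
|\C(x+z)-\C(x)-(\nabla\C(x),z)|&\le C(|x|+|z|)\|z\|^2 .
\end{aligned}
\end{equation}

We use the sharp inequalities of Sz.-Nagy \cite{N} in the following form. For $D,\mu,\ell>0$ and real $\alpha\in H^1(\mathbb R)$,
\begin{align}
\int_{\mathbb R}(\mu\alpha^3-D^{-1}\alpha'^2)\,dt&\le\Lambda\|\alpha\|_{L^2}^{10/3},\qquad \Lambda=\tfrac3{20}(9D\mu^4)^{1/3},\label{nagy3}\\
\int_{\mathbb R}(\ell\alpha^4-D^{-1}\alpha'^2)\,dt&\le\tfrac1{12}D\ell^2\|\alpha\|_{L^2}^{6}.\label{nagy4}
\end{align}
Both are attained for every value of the norm. With norm one, equality in \eqref{nagy3} holds for
\[
\alpha_*(t)=\tfrac14(9D\mu)^{1/3}\operatorname{sech}^2\big(\tfrac1{12}(9D\mu)^{2/3}t\big).
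\]
Moreover, if $\|\alpha_j\|_{L^2}\to1$ and the left side of \eqref{nagy3} tends to $\Lambda$, then suitable translates of $\alpha_j$ converge to $\alpha_*$ in $H^1(\mathbb R)$. This is the variational stability of the KdV soliton \cite{CL}, \cite{Al}.

When $\omega=0$, the vectors $e,\psi,e_1$ are constant. We choose the sign of $e$ so that $\mu:=\C(e)\ge0$. The vector $\hat w=\gamma_0^{-1}B_2^*Re$ has norm one.

\begin{thm}\label{main}
Let Assumption \ref{simple} hold with $\omega=0$ and $\mu>0$.
\begin{enumerate}
\item As $\kappa\to0$, $\Gamma(\kappa)=\gamma_0+\Lambda\kappa^{4/3}+O(\kappa^2)$.
\item The linear feedback
\[
U=-B_1^*(Rv+D^{-1}m'\psi),\qquad m'=(v,\psi)-m,\quad m(0)=0,
\]
stabilizes the linearized system exponentially. For small $\|w\|_2$, it gives in \eqref{NL}
\[
\J\le\gamma_0\|w\|_2^2+\Lambda\|w\|_2^{10/3}+C\|w\|_2^4 .
\]
\item Suppose that $0<\|w_\kappa\|_2\le\kappa$ and $\PP(w_\kappa)\ge(\gamma_0+(\Lambda-o(1))\kappa^{4/3})\|w_\kappa\|_2^2$. Then there are times $t_\kappa$ such that
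\[
\big\|w_\kappa-\kappa^{4/3}\alpha_*\big(\kappa^{2/3}(\cdot-t_\kappa)\big)\hat w\big\|_2=o(\kappa).
\]
\end{enumerate}
\end{thm}
\begin{proof}
\emph{The lower bound.} Choose $\alpha\in C_c^\infty(0,\infty)$ within $\kappa^{10}$ in $H^3(\mathbb R)$ of a far translate of $\kappa^{4/3}\alpha_*(\kappa^{2/3}t)$. Then $\|\alpha^{(j)}\|_2=O(\kappa^{1+2j/3})$ for $j\le3$, and $\|\alpha\|_\infty+\|\alpha'\|_\infty=O(\kappa^{4/3})$. Put
\[
\beta=\alpha'/D,\qquad x=\alpha e+\beta e_1,\qquad \chi=\beta\psi .
\]
By \eqref{res} and \eqref{e1}, $|\E_1|+|\E_2|\le C(|\alpha''|+\alpha^2+\alpha'^2)$. Both residuals thus have $L^2$ norm $O(\kappa^{7/3})$, and
\[
I=\int_0^\infty(\mu\alpha^3-D^{-1}\alpha'^2)\,dt+O(\kappa^4)=\Lambda\kappa^{10/3}+O(\kappa^4).
\]
Lemma \ref{action} gives a disturbance with $\|w\|_2=\kappa+O(\kappa^{5/3})$ and
\[
\PP(w)\ge\gamma_0\|w\|_2^2+\Lambda\kappa^{10/3}-C\kappa^4 .
\]
Replacing $\kappa$ by $\kappa-C\kappa^{5/3}$ proves the lower bound in (1).

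\emph{The upper bound.} The feedback in (2) is \eqref{filter} with $\varepsilon=1$, once the scalar $m$ is identified with $me\in H_c$. Then $h=m'e$, and stability follows from Lemma \ref{mem}. Let $\kappa=\|w\|_2$ be small. Let $s$ be as in \eqref{gain}, and let $\rho=\|F\|_Y$, where $g=-B(v)$. By Lemma \ref{small}, $\|v\|_X$, $\|m\|_2$, $s$ and $\rho$ are $O(\kappa)$. Lemma \ref{split}, \eqref{energy} and \eqref{gain} give
\[
\|v\|_\infty\le C(\kappa\rho)^{1/2},\qquad \|B(v)\|_Y\le C\kappa^{3/2}\rho^{1/2},\qquad \rho\le Cs+C\kappa^{3/2}\rho^{1/2}.
\]
Hence $\rho\le C(s+\kappa^3)$.

Write $v=me+z$. Then $z=(v-\Pi v)+m'e$, so $\|z\|_{L^2(0,\infty;V)}\le C(s+\kappa^3)$. Since $m$ is the convolution of $(v,\psi)$ with $e^{-t}$, we also have $\|m\|_\infty+\|z\|_\infty\le C\|v\|_\infty$. By \eqref{taylor},
\[
\Big|\int_0^\infty(\C(v)-\mu m^3)\,dt\Big|\le C\kappa\|v\|_\infty(s+\kappa^3).
\]
Combining this with \eqref{E} and \eqref{gain}, we obtain
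\begin{equation}\label{key}
E\le\mu\int_0^\infty m^3dt-s^2+C\kappa^{3/2}(s+\kappa^3)^{3/2}.
\end{equation}

We may assume that $E\ge0$. As $\int|m|^3\le C\kappa^{5/2}s^{1/2}$, inequality \eqref{key} forces $s\le C\kappa^{5/3}$. Its last term is therefore $O(\kappa^4)$. From $w=\gamma^{-1}B_2^*Rv+\gamma^{-1/2}q$ we also get
\begin{equation}\label{wm}
\|w-m\hat w\|_2\le C\kappa^{5/3}.
\end{equation}
Extend $m$ by zero to negative times, and recall that $s^2\ge D^{-1}\|m'\|_2^2$. By \eqref{nagy3} and \eqref{wm},
\begin{equation}\label{last}
E\le\int_{\mathbb R}(\mu m^3-D^{-1}m'^2)\,dt+C\kappa^4\le\Lambda\kappa^{10/3}+C\kappa^4 .
\end{equation}
This proves (2), and with it the upper bound in (1).

\emph{The profile.} By (2), $\|w_\kappa\|_2/\kappa\to1$. Apply the feedback to $w_\kappa$. Its cost is at least $\PP(w_\kappa)$, so $E\ge(\Lambda-o(1))\kappa^{10/3}$. By \eqref{wm} and \eqref{last}, the functions $\kappa^{-4/3}m(\kappa^{-2/3}t)$ have $L^2$ norm tending to $1$, and the left side of \eqref{nagy3} tends to $\Lambda$ along them. Suitable translates therefore converge to $\alpha_*$, and \eqref{wm} gives (3).
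\end{proof}

In this regime, the largest radius of disturbances that can be attenuated at level $\gamma_0+\delta$ is thus asymptotic to $(\delta/\Lambda)^{3/4}$. The next result shows that the memory term cannot in general be dropped.

\begin{prop}\label{central}
Under the hypotheses of Theorem \ref{main}, put $D_0=D+|B_1^*\psi|^2$. For the feedback $U=-B_1^*Rv$ in \eqref{NL} and small $\kappa$,
\[
\sup_{0<\|w\|_2\le\kappa}\J/\|w\|_2^2\ge\gamma_0+(D_0/D)^{1/3}\Lambda\kappa^{4/3}-C\kappa^{5/3}.
\]
\end{prop}
\begin{proof}
Since $D_0=\gamma^{-1}|B_2^*\psi|^2$, there is $e_2$ with $\AR e_2=\gamma^{-1}B_2B_2^*\psi-D_0e$. Take $\alpha$ as in the last proof, with $D_0$ in place of $D$. Put $\beta=\alpha'/D_0$, $x=\alpha e+\beta e_2$ and $w=\gamma^{-1}B_2^*(Rx+\beta\psi)$. Then
\[
x'+(\A+B_1B_1^*R)x=B_2w+\beta'e_2 .
\]
Lemma \ref{small} gives first $\|v\|_X=O(\kappa)$ and then $\|v-x\|_X=O(\kappa^2)$. We have $p=0$, and $q=\gamma^{-1/2}\beta B_2^*\psi+O(\kappa^2)$ in $L^2$. By \eqref{E},
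\[
E=\int_0^\infty(\mu\alpha^3-D_0^{-1}\alpha'^2)\,dt+O(\kappa^{11/3}).
\]
Since $\|w\|_2=\kappa+O(\kappa^{5/3})$, we conclude as before.
\end{proof}

\subsection{The exponent $4$}
Suppose now that $\omega>0$, or that $\omega=0$ and $\mu=0$. Then $\overline\C=0$ on $H_c$, and we remove the cubic term by a normal form. There are quadratic maps $\chi_2,\xi_2:H_c\to D(A)$ such that, along every orbit $x$,
\begin{equation}\label{nf}
\Big(-\frac d{dt}+\AR^*\Big)\chi_2(x)=\tfrac12\nabla\C(x),\qquad
\Big(\frac d{dt}+\AR\Big)\xi_2(x)=-G\chi_2(x)-B(x).
\end{equation}
For $\omega>0$, quadratic functions of an orbit have frequencies $0$ and $\pm2\omega$. The points $0$ and $\pm2i\omega$ lie in the resolvent set, so both equations are uniquely solvable. For $\omega=0$, the first is solvable because $(\nabla\C(e),e)=3\mu=0$. It determines $\chi_2(e)$ up to a multiple of $\psi$. Since $D\ne0$, exactly one multiple makes the second solvable. Define
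\[
Q(x)=-(G\chi_2(x),\chi_2(x))-2(B(x),\chi_2(x)),\qquad \ell=\overline{Q(e)} .
\]
Then $\overline{Q(x)}=\ell|x|_c^4$.

\begin{thm}\label{quartic}
Let Assumption \ref{simple} hold with $\omega>0$, or with $\omega=0$ and $\mu=0$. If $\ell\ge0$, then
\[
\Gamma(\kappa)=\gamma_0+\big(\tfrac1{12}D\ell^2+o(1)\big)\kappa^4\qquad(\kappa\to0).
\]
If $\ell<0$, then $\Gamma(\kappa)=\gamma_0$ for all small $\kappa$.
\end{thm}
\begin{proof}
\emph{The lower bound.} By Theorem \ref{general}, we may assume that $\ell>0$. Fix $\alpha_0\in C_c^\infty(0,\infty)$ with $0<\|\alpha_0\|_2<1$. Put $\alpha=\kappa^2\alpha_0(\kappa^2t)$, $\beta=\alpha'/D$ and
\[
x=\alpha e+\beta e_1+\alpha^2\xi_2(e),\qquad \chi=\beta\psi+\alpha^2\chi_2(e).
\]
By \eqref{res}, \eqref{e1} and \eqref{nf}, both residuals are $O(\kappa^6)$, and they are supported in an interval of length $O(\kappa^{-2})$. Up to $O(\kappa^{10})$, the integrand of $I$ is
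\begin{multline*}
\alpha^3\C(e)+\beta^2(G\psi,\psi)+\alpha^2\beta\big[(\nabla\C(e),e_1)+2(G\psi,\chi_2(e))\big]\\
+\alpha^4\big[(\nabla\C(e),\xi_2(e))+(G\chi_2(e),\chi_2(e))\big].
\end{multline*}
By \eqref{av2}, we may replace each periodic coefficient by its average. The first term disappears, and so does the third, since $\int\alpha^2\alpha'=0$. Equations \eqref{nf} give
\[
\overline{(\nabla\C(e),\xi_2(e))}=-2\overline{(G\chi_2(e)+B(e),\chi_2(e))},
\]
so the last bracket has average $\ell$. Lemma \ref{action} now yields
\[
\PP(w)-\gamma_0\|w\|_2^2\ge\kappa^6\int_0^\infty(\ell\alpha_0^4-D^{-1}\alpha_0'^2)\,dt-O(\kappa^8),
\]
where $\|w\|_2=(\|\alpha_0\|_2+o(1))\kappa\le\kappa$. The supremum of the integral over such $\alpha_0$ is $D\ell^2/12$, by the sharpness of \eqref{nagy4}.

\emph{The upper bound.} Now write $x=\Pi v$ and $z=v-x$. Fix $\varepsilon\le\varepsilon_0$ and use the feedback
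\[
U=-B_1^*\big(Rv+\chi_2(x)+D^{-1}\Psi h\big),\qquad m'+\AR m=h:=\varepsilon\big(x-\Pi\xi_2(x)-m\big),
\]
with $m(0)=0$. Its linear part is \eqref{filter}, so Lemma \ref{small} applies. Let $\kappa=\|w\|_2$, $\rho=\|F\|_Y$ and $\tau=\|x\|_{L^4}^2$. Constants other than $C_1$ may depend on $\varepsilon$. By Lemma \ref{split}, $\|z\|_X\le C\rho$.

Put $S(x)=\frac23(\chi_2(x),x)$. By \eqref{nf}, $\frac d{dt}S=-\C$ along orbits. We claim that $S'(x)y=2(\chi_2(x),y)$ for $x,y\in H_c$. For $\omega=0$ this follows from homogeneity. For $\omega>0$, both sides have derivative $-(\nabla\C(x),y)$ along a pair of orbits. Their difference is constant and changes sign after half a period, so it vanishes.

For the actual solution, \eqref{pq} and \eqref{nf} therefore give
\[
\frac d{dt}\big[S(x)+2(\chi_2(x),z)\big]=-\C(x)-(\nabla\C(x),z)+2\langle F,\chi_2(x)\rangle+2(\chi_2'(x)\Pi F,z).
\]
Integrating and using \eqref{taylor}, we get $\int\C(v)=2\int\langle F,\chi_2(x)\rangle+O(\kappa\rho^2)$. Set
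\[
\tilde p=p+B_1^*\chi_2(x),\qquad \tilde q=q-\gamma^{-1/2}B_2^*\chi_2(x),\qquad \tilde v=v-\xi_2(x).
\]
Complete the squares in \eqref{E}, and use \eqref{taylor} to replace $B(v)$ by $B(x)$. The quartic term that remains is $\int Q(x)$. Applying \eqref{av} to $Q-\ell|\cdot|_c^4$, we find
\[
E=\|\tilde p\|_2^2-\|\tilde q\|_2^2+\ell\tau^2+O(\kappa\rho^2+\kappa\rho\tau).
\]

By \eqref{nf}, the functions $\tilde v,\tilde p,\tilde q$ satisfy \eqref{pq} and \eqref{filter} with the force
\[
\tilde g=B(x)-B(v)-\xi_2'(x)\Pi F,\qquad \|\tilde g\|_Y\le C\kappa\rho .
\]
Let $s$ be the corresponding quantity in Lemma \ref{mem}. Then $\rho\le C(s+\tau+\kappa\rho)$, so $\rho\le C(s+\tau)$. Also $x-m=h/\varepsilon+\Pi\xi_2(x)$ is $O(s+\tau)$ in $L^2$ and $O(\kappa)$ in $L^\infty$. Hence
\[
\tau^2=\|m\|_{L^4}^4+O\big(\kappa^{1/2}(s^2+\tau^2)\big).
\]
With \eqref{gain} we conclude that
\begin{equation}\label{key4}
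E\le-(1-C_1\varepsilon-C\kappa^{1/2})s^2+(\ell+C\kappa^{1/2})\|m\|_{L^4}^4 .
\end{equation}

If $\ell<0$, then $E\le0$ for small $\kappa$, and Theorem \ref{general} gives $\Gamma(\kappa)=\gamma_0$. Let $\ell\ge0$, and assume that $E\ge0$. Then \eqref{key4} gives $s+\tau=O(\kappa^2)$, so $w=\gamma^{-1}B_2^*Rm+O(\kappa^2)$ in $L^2$. The definition of $|\cdot|_c$ and \eqref{av} yield $\|m\|_2=\kappa+O(\kappa^2)$. The function $\alpha=|m|_c$ satisfies $|\alpha'|\le|h|_c$, so $s^2\ge D^{-1}\|\alpha'\|_2^2$. By \eqref{nagy4} and \eqref{key4},
\[
E\le\Big(\frac{D\ell^2}{12(1-C_1\varepsilon)}+o(1)\Big)\kappa^6 .
\]
Since $\varepsilon$ can be taken arbitrarily small, the theorem follows.
\end{proof}

\section{A steady state with three exponents}

Take the standard parameters $\lambda=2$, $a=1$, $b=c=-\frac12$. Let $\varphi_n$ be $i$ times the $n$th canonical basis vector, and put $\sigma_n=\nu k_n^2$. In the coordinates $u=\sum x_n\varphi_n$,
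\begin{equation}\label{Bx}
B(u)_n=-\big(ak_{n+1}x_{n+2}x_{n+1}^*+bk_nx_{n+1}x_{n-1}^*+ck_{n-1}x_{n-1}x_{n-2}\big).
\end{equation}
For real $u_*$, the state $u_e=u_*\varphi_1$ is steady for the force $f=\sigma_1u_*\varphi_1$. The operator $\A$ equals $\nu A$ except on shells $2$ and $3$, where it is
\[
\begin{pmatrix}4\sigma_1&k_2u_*/2\\ k_2u_*/2&16\sigma_1\end{pmatrix}.
\]
Assume that $k_2u_*>16\sigma_1$. This block then has eigenvalues $-\sigma_-<0$ and $\sigma_+>20\sigma_1$. Let $\varphi_-$ and $\varphi_+$ be the corresponding unit eigenvectors in $\operatorname{span}_{\mathbb R}(\varphi_2,\varphi_3)$. Both coordinates of each are nonzero.

Let $B_1$ be the orthogonal projection onto the unstable eigenspace $\mathbb C\varphi_-$, following the choice of actuators in \cite{BD}. Assumption \ref{stab} holds. We take a scalar disturbance, $B_2w=(w,d)d$ with $|d|=1$.

\begin{thm}\label{example}
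For this system there is $\vartheta_*\in(0,\pi/2)$ such that the following holds.
\begin{enumerate}
\item If $d=\cos\vartheta\,\varphi_1+\sin\vartheta\,\varphi_-$ with $0<\vartheta<\vartheta_*$, then Theorem \ref{main} applies. Thus $\Gamma(\kappa)-\gamma_0\sim\Lambda\kappa^{4/3}$ with $\Lambda>0$. Moreover, $D_0>D$ in Proposition \ref{central}.
\item If $d$ has the same form with $\vartheta_*<\vartheta<\pi/2$, then $C^{-1}\kappa\le\Gamma(\kappa)-\gamma_0\le C\kappa$ for small $\kappa$.
\item If $d=\varphi_+$, then $\Gamma(\kappa)-\gamma_0\sim\Lambda'\kappa^4$ with $\Lambda'>0$.
\end{enumerate}
\end{thm}
\begin{proof}
Since $\A$ is symmetric, the linear problem can be solved explicitly; compare \cite{LR} for stable symmetric systems.

\emph{The Riccati operator.} Let $Z=\operatorname{span}_{\mathbb R}(\varphi_1,\varphi_-)$ in cases (1) and (2), and $Z=\mathbb R\varphi_+$ in case (3). This space reduces $\A$, $B_1$ and $B_2$. On $Z^\perp$ we take $R=(\A+(\A^2+B_1)^{1/2})^{-1}$. It solves \eqref{ric} there for every $\gamma$, and $\AR=(\A^2+B_1)^{1/2}$ is positive definite there.

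On $Z$, put $M=\A^2+G$. When $M\ge0$, put $S=M^{1/2}$ and $P=\A+S$. Then
\begin{equation}\label{PS}
\A P+G=PS,\qquad P\A+\A P+G=P^2 .
\end{equation}
So if $P>0$, then $R=P^{-1}$ solves \eqref{ric} on $Z$, and $\AR=PSP^{-1}$ there.

Consider cases (1) and (2), with coordinates $(x_1,x_-)$ on $Z$. By \eqref{Bx},
\begin{equation}\label{cub}
(B(x),r)=\eta\,x_-(r_1x_--r_-x_1),\qquad x,r\in Z,
\end{equation}
where $\eta=-k_2(\varphi_-,\varphi_2)(\varphi_-,\varphi_3)\ne0$. With $\varsigma=1+\sigma_-^2$, we have
\[
M=\operatorname{diag}(\sigma_1^2,\varsigma)-\gamma^{-1}d\otimes d .
\]
Put $r^0=(\sigma_1^{-2}\cos\vartheta,\ \varsigma^{-1}\sin\vartheta)$ and $\gamma_1=(d,r^0)$. Then $M>0$ for $\gamma>\gamma_1$. At $\gamma_1$, the matrix $M$ is nonnegative with kernel $\mathbb Rr^0$, and $S=M/\sqrt{\operatorname{tr}M}$. For all $\gamma\ge\gamma_1$, the first diagonal entry of $P$ is positive. Its off-diagonal entry is negative, because $M_{12}=S_{12}\operatorname{tr}S<0$.

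The number $y=\sin^2\vartheta/(\varsigma\gamma_1)$ increases from $0$ to $1$ with $\vartheta$. At $\gamma_1$, the diagonal entries of $M$ are $\sigma_1^2y$ and $\varsigma(1-y)$. Hence $\det P$ at $\gamma_1$ has the sign of
\[
\varsigma(1-y)-\sigma_1\sigma_-y-\sigma_-\sqrt{\sigma_1^2y+\varsigma(1-y)} .
\]
This function is convex, positive at $y=0$ and negative at $y=1$. It therefore has exactly one zero in $(0,1)$, which defines $\vartheta_*$.

\emph{Case (1).} Here $P>0$ at $\gamma_1$, so Assumption \ref{simple} holds with $\omega=0$. Up to a common sign,
\[
e=\A r^0,\qquad Re=r^0,\qquad \psi=P^{-1}r^0/|r^0|^2 .
\]
By \eqref{ric} and \eqref{cub},
\[
D=|r^0|^{-2},\qquad \mu=\frac{2|\eta|\sigma_-(\sigma_1+\sigma_-)}{\sigma_1^2\varsigma^2}\cos\vartheta\sin^2\vartheta>0 .
\]
The coordinates of $P\varphi_1$ have opposite signs, whereas those of $r^0$ are positive. So $\psi$ is not a multiple of $\varphi_1$, and $B_1^*\psi\ne0$.

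\emph{Case (2).} Now $\det P<0$ at $\gamma_1$, while $P>0$ for large $\gamma$. Let $\gamma_2>\gamma_1$ be the largest zero of $\det P$. There is a Riccati operator at every level above $\gamma_2$, so $\gamma_0\le\gamma_2$.

At $\gamma=\gamma_2$ we have $S>0$, and the kernel of $P$ is spanned by a unit vector $\zeta$. Since $P_{12}\ne0$, both coordinates of $\zeta$ are nonzero. Put $r(t)=e^{-tS}\zeta$ and $x(t)=Pr(t)$. Then $x(0)=0$. Also $x'(0)=P\A\zeta\ne0$, because $\zeta$ is not an eigenvector of $\A$. By \eqref{PS}, the linear residuals in Lemma \ref{action} vanish, and
\[
\int_0^\infty\big(|x|^2+(Gr,r)\big)dt=-\int_0^\infty\frac d{dt}(x,r)\,dt=0 .
\]
It follows that $B_2^*r\not\equiv0$, and the linear form of that lemma gives $\gamma_0=\gamma_2$.

We have $x(t)=\alpha(t)\zeta^\perp$, where $\zeta^\perp$ is a unit vector in $Z$ orthogonal to $\zeta$. Since $B(\zeta^\perp)$ is orthogonal to $\zeta^\perp$,
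\[
\int_0^\infty(B(x),r)\,dt=(B(\zeta^\perp),\zeta)\int_0^\infty\alpha^2\,(e^{-tS}\zeta,\zeta)\,dt .
\]
The first factor is nonzero by \eqref{cub}, and the second is positive. Apply Lemma \ref{action} to $(\delta x,\delta r)$ with $|\delta|$ small. The residuals are $O(\delta^2)$ in $L^2$, and $I=-2\delta^3\int(B(x),r)$. Choosing the sign of $\delta$ so that $I>0$ proves the lower bound. The upper bound is Theorem \ref{general}.

\emph{Case (3).} At $\gamma=\sigma_+^{-2}$ we have $M=0$ and $P=\sigma_+$ on $Z$. Assumption \ref{simple} holds with $\omega=0$, $e=\varphi_+/\sigma_+$ and $D=\sigma_+^4$. Since $Re$ is parallel to $e$, we have $\mu=0$. By \eqref{Bx}, $B(\varphi_+)=n_1\varphi_1+n_4\varphi_4$ with $n_4=-n_1\ne0$. On $\varphi_j$, for $j=1,4$, we have $G=0$, $R=1/(2\sigma_j)$ and $\AR=\sigma_j$. Using $B'(\varphi_+)^*\varphi_+=-B(\varphi_+)$ in \eqref{nf}, we find
\[
\chi_2(e)=\sum_{j=1,4}\frac{n_j}{\sigma_j\sigma_+^2}\Big(\frac1{\sigma_+}-\frac1{2\sigma_j}\Big)\varphi_j,\qquad
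\ell=\frac{n_1^2}{\sigma_+^6}\sum_{j=1,4}\Big[\Big(\frac{\sigma_+}{\sigma_j}-1\Big)^2-1\Big].
\]
Since $\sigma_+>20\sigma_1$, we have $\ell>0$, and Theorem \ref{quartic} applies.
\end{proof}

\begin{remark}
Assumption \ref{simple} also occurs with $\omega>0$. Take parameters with $bc<0$, the same $u_e$, $B_1=0$ and $d=\varphi_2$. The block of $\A$ on $\operatorname{span}_{\mathbb R}(\varphi_2,\varphi_3)$ has trace $\sigma_2+\sigma_3$ and determinant $\sigma_2\sigma_3-bck_2^2u_*^2>0$, so the steady state is linearly stable. For large $u_*$, the function $|(i\xi+\A)^{-1}d|^2$ attains its maximum $\gamma$ at some $\xi=\omega>0$.

The nonstrict bounded real lemma for a stable controllable pair \cite{W} then gives a Riccati operator on this plane at level $\gamma$. The associated Hamiltonian matrix has the eigenvalue $i\omega$, and its spectrum is the union of those of $\AR$ and $-\AR$. So the real $2\times2$ matrix $\AR$ has eigenvalues $\pm i\omega$. On the orthogonal complement, \eqref{ric} is a Lyapunov equation and $\AR=\A$.
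\end{remark}

\begin{remark}
The exponent $4/3$ occurs for the Navier--Stokes equations on $(\mathbb R/2\pi\mathbb Z)^2$ as well. Take $u_e=0$ and $B_1=\mathrm{Id}$. Let $x$ be the velocity field with stream function $\cos y_1+\cos2y_2+\cos(y_1+2y_2)$, and let $d$ be parallel to $(\A+\A^{-1})x$. Use the construction above on the span of these three modes, at $\gamma=(d,(\A^2+\mathrm{Id})^{-1}d)$. Here $P>0$ automatically, so Assumption \ref{simple} holds with $\omega=0$, $e$ parallel to $x$, and $Re=\A^{-1}e$. The three modes have squared wave numbers $1,4,5$, and their energy transfers are nonzero and in the ratio $-1:4:-3$. Since $-1+\frac44-\frac35\ne0$, we have $\mu>0$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Al} J.~P. Albert, Concentration compactness and the stability of solitary-wave solutions to nonlocal equations, \emph{Contemp. Math.} 221 (1999), 1--29.
\bibitem{BS} V. Barbu and S.~S. Sritharan, $H^\infty$-control theory of fluid dynamics, \emph{Proc. R. Soc. Lond. A} 454 (1998), 3009--3033.
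\bibitem{BD} T. Biswas and S. Dharmatti, Interior and $H^\infty$ feedback stabilization for sabra shell model of turbulence, arXiv:1911.07507.
\bibitem{CL} T. Cazenave and P.-L. Lions, Orbital stability of standing waves for some nonlinear Schr\"odinger equations, \emph{Comm. Math. Phys.} 85 (1982), 549--561.
\bibitem{CLT} P. Constantin, B. Levant and E.~S. Titi, Analytic study of shell models of turbulence, \emph{Physica D} 219 (2006), 120--141.
\bibitem{CLT2} P. Constantin, B. Levant and E.~S. Titi, Sharp lower bounds for the dimension of the global attractor of the sabra shell model of turbulence, \emph{J. Stat. Phys.} 127 (2007), 1173--1192.
\bibitem{Da} R. Datko, Extending a theorem of A. M. Liapunov to Hilbert space, \emph{J. Math. Anal. Appl.} 32 (1970), 610--616.
\bibitem{DRT} S. Dharmatti, J.-P. Raymond and L. Thevenet, $H^\infty$ feedback boundary stabilization of the two-dimensional Navier--Stokes equations, \emph{SIAM J. Control Optim.} 49 (2011), 2318--2348.
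\bibitem{DGKF} J.~C. Doyle, K. Glover, P.~P. Khargonekar and B.~A. Francis, State-space solutions to standard $H_2$ and $H_\infty$ control problems, \emph{IEEE Trans. Automat. Control} 34 (1989), 831--847.
\bibitem{EGW} M. Ehrnstr\"om, M.~D. Groves and E. Wahl\'en, On the existence and stability of solitary-wave solutions to a class of evolution equations of Whitham type, \emph{Nonlinearity} 25 (2012), 2903--2936.
\bibitem{FT} C. Foias and A. Tannenbaum, Weighted optimization theory for nonlinear systems, \emph{SIAM J. Control Optim.} 27 (1989), 842--860.
\bibitem{LT} I. Lasiecka and R. Triggiani, \emph{Control Theory for Partial Differential Equations I: Abstract Parabolic Systems}, Cambridge University Press, 2000.
\bibitem{LR} C. Lidstr\"om and A. Rantzer, Optimal $H_\infty$ state feedback for systems with symmetric and Hurwitz state matrix, \emph{Proc. American Control Conference}, 2016.
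\bibitem{L} V.~S. L'vov, E. Podivilov, A. Pomyalov, I. Procaccia and D. Vandembroucq, Improved shell model of turbulence, \emph{Phys. Rev. E} 58 (1998), 1811--1822.
\bibitem{P} I.~R. Petersen, A stabilization algorithm for a class of uncertain linear systems, \emph{Systems Control Lett.} 8 (1987), 351--357.
\bibitem{Su} E. Summers et al., Quantitative local $L_2$-gain and reachability analysis for nonlinear systems, \emph{Internat. J. Robust Nonlinear Control} 23 (2013), 1115--1135.
\bibitem{N} B. Sz.-Nagy, \"Uber Integralungleichungen zwischen einer Funktion und ihrer Ableitung, \emph{Acta Sci. Math. (Szeged)} 10 (1941), 64--74.
\bibitem{T} R. Temam, \emph{Navier--Stokes Equations: Theory and Numerical Analysis}, North-Holland, 1979.
\bibitem{vdS} A.~J. van der Schaft, $L_2$-gain analysis of nonlinear systems and nonlinear state feedback $H_\infty$ control, \emph{IEEE Trans. Automat. Control} 37 (1992), 770--784.
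\bibitem{vK} B. van Keulen, \emph{$H_\infty$-Control for Distributed Parameter Systems: A State-Space Approach}, Birkh\"auser, 1993.
\bibitem{W} J.~C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, \emph{IEEE Trans. Automat. Control} 16 (1971), 621--634.
\end{thebibliography}

\end{document}
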